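\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{corol}[defi]{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}

\title{Reactive Safety via Residuals and Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ehlers and Finkbeiner proved that the regular reactive safety properties are the languages of deterministic safety tree automata. They also showed that such a property can be recognized, and its safety automaton built, in exponential time from a nondeterministic parity tree automaton and in doubly exponential time from an LTL formula. We give a simpler proof. The characterization follows from one identity for residual languages. The algorithms are justified by a short descent argument on ordinals, which replaces both B\"uchi determinization and the simulation theorem for tree automata. The two upper bounds rely only on the positional determinacy of parity games and on the translation of LTL into B\"uchi automata, respectively. The method also covers nondeterministic B\"uchi word automata, for which we additionally use the determinacy of $\omega$-regular games.
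\end{abstract}

\section{Introduction}

A reactive system does not control its inputs. It can therefore be certain to violate its specification even though the run observed so far still has a correct continuation. Ehlers and Finkbeiner~\cite{EF} call a specification a \emph{reactive safety property} if every incorrect system is exposed by some finite run. Such a specification can be replaced by a safety automaton for the purposes of monitoring, verification and synthesis.

A reduced version of their coffee machine illustrates the notion. Consider a server with outputs $p$ (promise) and $d$ (deliver) and an input $s$ (stop), specified by
\[
\psi=\mathsf{G}(p\rightarrow\mathsf{F}d)\wedge\mathsf{G}(s\rightarrow\mathsf{X}\mathsf{G}\neg d).
\]
A single run may postpone a delivery for any length of time. A correct server may not, because the next input could stop it. The eventuality in $\psi$ thus acts as a safety constraint.

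The main theorem of~\cite{EF} says that the language of a parity tree automaton without empty states is a reactive safety property iff it is unchanged by a certain subset construction (Theorems~8 and~9 there). In its algorithmic form, it says that reactive safety is decidable in EXPTIME for nondeterministic parity tree automata and is 2EXPTIME-complete for LTL (Theorems~14 and~16 there). We reprove these statements, with the same complexity classes, as Theorems~\ref{thm:char}, \ref{thm:tree} and~\ref{thm:ltl}.

There are two simplifications. For the characterization, the original proof rebuilds a tree and a run tree along the path to a violation. We compute instead what remains of a tree language after one step, which involves only the root. For the algorithms, the original proof rests on the simulation theorem of Muller and Schupp~\cite{MS} and on the determinization of B\"uchi automata~\cite{Safra,Piterman}, and then solves parity games on the resulting automata. We replace both constructions by Lemma~\ref{lem:small}, which is proved from first principles. It folds a given infinite tree into a small finite machine by always continuing from a node with least ranks. The exponentially large games that remain are safety games.

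For completeness, Section~\ref{sec:other} treats the two other input formats of~\cite{EF}. For one of them, nondeterministic B\"uchi word automata, we cite a determinacy theorem whose usual proof involves determinization. In that case we claim to remove determinization only from the algorithm.

\paragraph{Related work.}
The subset construction and the reduction for the lower bound are those of~\cite{EF}, whose study was continued by Kupferman and Weiner~\cite{KW}. Comparing a language with a closure is the method of Alpern and Schneider~\cite{AS} for linear-time safety and of Niwi\'nski and Walukiewicz~\cite{NW} for deterministic tree languages. Residuals are classical~\cite{Brz}.

The Safraless procedures of Kupferman and Vardi~\cite{KV} and the counting constructions of bounded synthesis~\cite{SF,FJR} already avoid running a determinization. Their correctness, however, depends on a bound on the size of a witness, and this bound is obtained by determinization. We take the strategy annotation and the counters from these works. Our contribution is a direct proof of the bound, which we have not found in the literature.

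The ingredients of that proof have precedents. Ordinal ranks are the progress measures of Klarlund~\cite{Klarlund}. Choosing representatives of least rank is a standard way to bound the memory of a strategy~\cite{EJ,CO}. Lists whose entries move only toward the front occur as Piterman's dynamic names~\cite{Piterman}, and our types have the shape of the states of the deterministic automata in~\cite{FKVW,LP}. Those automata must compute an order on states from the past of a word, and must be shown to accept exactly the right words. We read the order off a given witness, and so need neither a rule for computing it nor an acceptance condition.

\section{Preliminaries}

\noindent{\bf Words and trees. }
Let $I$ and $O$ be finite nonempty sets of inputs and outputs. A \emph{tree} is a map $\tau:I^*\to O$, and its subtree at $u$ is given by $\tau_u(v)=\tau(uv)$. A finite or infinite word $(y_0,x_0)(y_1,x_1)\ldots$ over $O\times I$ \emph{occurs} in $\tau$ if $y_i=\tau(x_0\ldots x_{i-1})$ at each of its positions. The infinite words that occur in $\tau$ are its \emph{paths}. A finite word is called a \emph{history}, and it \emph{leads to} the node spelled by its inputs. The \emph{spread} $\Sp(\varphi)$ of $\varphi\subseteq(O\times I)^\omega$ is the set of trees all of whose paths lie in $\varphi$. We call $\varphi$ \emph{realizable} if $\Sp(\varphi)\neq\emptyset$. A \emph{Moore machine} has an initial state, an output for each state, and a successor for each state and input. It generates the tree that labels $u$ with the output of the state reached on $u$.

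\medskip
\noindent{\bf Word automata. }
A \emph{B\"uchi automaton} $\B=(Q,\delta,Q_0,F)$ is nondeterministic, and accepts a word if some run from $Q_0$ visits $F$ infinitely often. A \emph{safety word automaton} $\M$ is deterministic, has a partial transition function, and accepts the infinite words on which it never blocks. We write $\Sp(\M)$ for $\Sp(\Lang(\M))$. An LTL formula $\psi$ over input and output propositions can be translated in exponential time into an equivalent B\"uchi automaton with $2^{O(|\psi|)}$ states~\cite{VW}.

\medskip
\noindent{\bf Tree automata. }
A nondeterministic \emph{parity tree automaton} $\A=(Q,\delta,q_0,\alpha)$ has transitions $\delta\subseteq Q\times O\times Q^I$ and colors $\alpha:Q\to\mathbb{N}$. A run on $\tau$ from $q$ is a map $\rho:I^*\to Q$ with $\rho(\epsilon)=q$ and $(\rho(u),\tau(u),x\mapsto\rho(ux))\in\delta$ for all $u$. It is accepting if on every branch the largest color seen infinitely often is even. For $X\subseteq Q$, let $\Lang(X)$ be the set of trees accepted from some state in $X$, and let $\Lang(\A)=\Lang(\{q_0\})$. Such languages are called \emph{regular}.

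The automaton is \emph{deterministic} if it has at most one transition per state and label, a \emph{safety} automaton if all colors are $0$, and \emph{pruned} if every state accepts some tree. If $\Lang(\A)\neq\emptyset$, deleting the empty states and the transitions that mention them gives an equivalent pruned automaton. As inputs to algorithms, automata are written out explicitly.

A safety word automaton $\M$ gives a deterministic safety tree automaton $\T(\M)$, which has the transition $(q,y,f)$ iff $\M$ moves from $q$ to $f(x)$ on $(y,x)$ for every $x$. Its language is $\Sp(\M)$. We call $\M$ \emph{tight} for a set $P$ of trees if this language is $P$.

\medskip
\noindent{\bf Games. }
Parity games are \emph{positionally determined}~\cite{EJ,Zielonka}: on any game graph with finitely many colors, from every position, one of the two players has a winning strategy that depends only on the current position. A player who cannot move loses.

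\section{Reactive Safety and Residuals}

We first restate the definition of~\cite{EF} in terms of histories.\footnote{A violation starting node of~\cite{EF} is a node to which a bad history leads. As in the proofs there, the label of the root belongs to the history. All our trees are full.}

\begin{defi}
Let $P$ be a set of trees. A history is \emph{bad} if it occurs in no tree of $P$. The set $P$ is a \emph{reactive safety property} if a bad history occurs in every tree outside $P$. A word language is a reactive safety property if its spread is one.
\end{defi}

For a history $w$ that leads to $u$, define the \emph{residual}
\[
w^{-1}P=\{\tau_u\mid \tau\in P\text{ and }w\text{ occurs in }\tau\}.
\]
Then $(wa)^{-1}P=a^{-1}(w^{-1}P)$ for each letter $a$, and $w$ is bad iff $w^{-1}P=\emptyset$. A \emph{monitor} for $P$ is a safety word automaton that blocks on exactly the bad histories.

\begin{lem}\label{lem:monitor}
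If $\M$ is a monitor for $P$, then $P\subseteq\Sp(\M)$, with equality iff $P$ is a reactive safety property.
\end{lem}
\begin{proof}
$\Sp(\M)$ is the set of trees in which no bad history occurs.
\end{proof}

The empty set is a reactive safety property, and an automaton without transitions is tight for it. Each algorithm below detects this case in its first step, so we build monitors only for nonempty sets.

\section{The Regular Case}

For a parity tree automaton $\A$, let $\W(\A)$ be the safety word automaton whose states are the nonempty subsets of $Q$. It starts in $\{q_0\}$, and on the letter $a=(y,x)$ it moves from $X$ to
\[
X\cdot a=\{f(x)\mid (q,y,f)\in\delta,\ q\in X\},
\]
blocking if this set is empty.

\begin{theo}\label{thm:char}
Let $\A$ be a pruned nondeterministic parity tree automaton. Then $\W(\A)$ is a monitor for $\Lang(\A)$. The language $\Lang(\A)$ is a reactive safety property iff it equals $\Lang(\T(\W(\A)))$, that is, iff $\W(\A)$ is tight for it. The regular reactive safety properties are exactly the languages of deterministic safety tree automata.
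\end{theo}
\begin{proof}
For every $X\subseteq Q$ and $a=(y,x)$ we have
\[
a^{-1}\Lang(X)=\Lang(X\cdot a).
\]
Indeed, a tree with root label $y$ is accepted from $q$ iff, for some $(q,y,f)\in\delta$, its subtree at each $x'\in I$ is accepted from $f(x')$. Since $\A$ is pruned, suitable subtrees for $x'\neq x$ always exist.

By induction, $w^{-1}\Lang(\A)=\Lang(\{q_0\}\cdot w)$, and this is empty iff $\{q_0\}\cdot w$ is empty. So $\W(\A)$ is a monitor, and Lemma~\ref{lem:monitor} gives the equivalence. In particular, every regular reactive safety property has a deterministic safety tree automaton. Conversely, such an automaton rejects a tree only by lacking a transition at some node, and then the history that leads to a child of this node is bad.
\end{proof}

\section{Deciding Reactive Safety}

It remains to decide the inclusion $\Sp(\M)\subseteq P$ and, for word languages, to compute a monitor. Both tasks reduce to one problem, which we solve first.

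\subsection{Small Witnesses}

Let $\M$ be a safety word automaton with $N$ states and let $\B=(Q,\delta,Q_0,F)$ be a B\"uchi automaton with $n\geq1$ states, both over $O\times I$. A \emph{witness} is a tree each of whose paths is accepted by $\M$ and rejected by $\B$. Put $K=N(n+1)^n\,n!$.

\begin{lem}\label{lem:small}
If there is a witness, then some witness is generated by a Moore machine with at most $K$ states.
\end{lem}
\begin{proof}
Fix a witness $\tau$. For a node $u$, let $m_u$ be the state of $\M$, and $R_u$ the set of states of $\B$, reached on the history of $\tau$ that leads to $u$.

\emph{Ranks.} Form the graph on the pairs $(u,q)$ with $q\in R_u$ that has an edge from $(u,q)$ to $(ux,q')$ whenever $q'\in\delta(q,(\tau(u),x))$. Call the edge accepting if $q\in F$. No path has infinitely many accepting edges, so the relation ``is reachable by a path containing an accepting edge from'' is well-founded. Let $r_u(q)$ be the ordinal rank of $(u,q)$ in this relation. Along every edge,
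\begin{equation}\label{eq:rank}
r_{ux}(q')\leq r_u(q),\quad\text{with strict inequality if }q\in F.
\end{equation}

\emph{The machine.} A \emph{configuration} $(u,\ell)$ consists of a node $u$ and a list $\ell$ of the ordinals in $r_u(R_u)$, in any order and without repetitions. Its \emph{type} records $m_u$, the partial map that sends each $q\in R_u$ to the position of $r_u(q)$ in $\ell$, and the relative order of the entries of $\ell$. There are at most $K$ types. Lists of the same type have the same length, so for each type that occurs we can choose a \emph{representative} whose list is lexicographically least.

The states of the machine are the representatives. It starts in the representative of a configuration at the root. In state $(u,\ell)$ it outputs $\tau(u)$, and on input $x$ it takes two steps.
\begin{itemize}
\item \emph{Advance} to the node $ux$. Lower each entry of $\ell$ to the largest element of $r_{ux}(R_{ux})$ that does not exceed it, and erase the entry if there is none. Erase every entry that now repeats an earlier one. Close the gaps and append the missing elements of $r_{ux}(R_{ux})$.
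\item \emph{Jump} to the representative of the type of the resulting configuration.
\end{itemize}
Jumps preserve $m_u$ and $R_u$. Along any path of the generated tree, $\M$ is therefore in state $m_u$, and every run of $\B$ is in $R_u$, where $u$ is the node of the current configuration. In particular, $\M$ never blocks.

\emph{Descent.} Suppose that $\B$ has an accepting run on such a path. When the run is in $q$ and the configuration is $(u,\ell)$, call $r_u(q)$ the \emph{current rank}. At any moment we may place a marker on the entry that equals the current rank. In an advance the marker follows its entry, and passes to the first copy if the entry is erased as a repetition. In a jump it keeps its position.

The marked entry always exists and is at least the current rank. For an advance this holds by~\eqref{eq:rank}, since the new current rank is one of the candidates to which the entry may be lowered. For a jump it holds because the type is unchanged.

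The position of the marker never increases, so it eventually has a constant value $j$. From then on none of the first $j$ entries is erased. The tuple $(\ell_1,\ldots,\ell_j)$ therefore cannot increase lexicographically, either in an advance or in a jump, and it too becomes constant. Thus \emph{every marker comes to rest on some ordinal $\gamma$}.

Once a marker has come to rest, wait for an advance in which the run leaves a state of $F$. By~\eqref{eq:rank}, the current rank is then below $\gamma$. Place a new marker on it. Its entry stays below $\gamma$, because an advance does not raise it and a jump preserves its comparison with the entry of the old marker. So the new marker comes to rest on some $\gamma'<\gamma$. Repeating this gives an infinite descending sequence of ordinals, a contradiction.
\end{proof}

The ordinals serve only to establish the bound. The algorithm is the counting construction of~\cite{SF,FJR}.

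\begin{corol}\label{cor:test}
The existence of a witness is decidable in time polynomial in $|O|$, $|I|$ and $K^n$.
\end{corol}
\begin{proof}
On the histories of the witness of Lemma~\ref{lem:small}, no run of $\B$ visits $F$ more than $Kn$ times. Otherwise two visits would agree in the states of both the machine and $\B$, and repeating the inputs between them would give a path that $\B$ accepts.

Extend $\M$ to a safety word automaton $\mathcal{C}$ that also stores, for each $q\in Q$, the largest number of visits to $F$ on a run ending in $q$, or $\bot$ if there is no such run. Let it block when $\M$ blocks or a number exceeds $Kn$. It has at most $N(Kn+2)^n$ states. Every tree in $\Sp(\mathcal{C})$ is a witness, and the witness of Lemma~\ref{lem:small} lies in $\Sp(\mathcal{C})$.

To test $\Sp(\mathcal{C})$ for emptiness, repeatedly delete any state that has no output for which all inputs lead to remaining states. The spread is nonempty iff the initial state remains.
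\end{proof}

\subsection{Tree Languages}

\begin{theo}\label{thm:tree}
Given a nondeterministic parity tree automaton $\A$, one can decide in exponential time whether $\Lang(\A)$ is a reactive safety property, and if so construct a tight automaton.
\end{theo}
\begin{proof}
Let $\A$ have $n$ states and $c$ colors. Acceptance of a tree $\tau$ is a parity game. At $(u,q)$, the player Automaton chooses a transition $(q,\tau(u),f)$, the player Pathfinder chooses $x\in I$, and play continues at $(ux,f(x))$. If Automaton may also choose the labels, the node can be dropped, and we obtain a finite game that Automaton wins from exactly the nonempty states. We solve this game in exponential time by trying all positional strategies and inspecting their cycles. We may thus assume that $\A$ is pruned. By Theorem~\ref{thm:char} and Lemma~\ref{lem:monitor}, we must decide whether $\A$ rejects some tree in $\Sp(\W(\A))$. If it does not, $\W(\A)$ is tight.

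By positional determinacy, $\A$ rejects $\tau$ iff Pathfinder wins with a strategy given by one map $s_u:\delta\to I$ for each node $u$. Add these maps to the labels. Consider the nondeterministic word automaton with the states, initial state and colors of $\A$ that, on the letter $((y,s),x)$, may move from $q$ to $f(x)$ whenever $(q,y,f)\in\delta$ and $s(q,y,f)=x$. Its infinite runs on the paths of the annotated tree are the infinite plays consistent with the strategy. So the strategy wins iff none of these runs satisfies the parity condition.

Convert this word automaton into a B\"uchi automaton $\B$ with at most $n(c+1)$ states, which guesses an even color that recurs and a moment after which no larger color appears. Let $\M$ be $\W(\A)$, ignoring the annotation. Then $\A$ rejects a tree in $\Sp(\W(\A))$ iff $\M$ and $\B$ have a witness. Since $N\leq 2^n$ and there are $|O|\,|I|^{|\delta|}$ labels, Corollary~\ref{cor:test} decides this in exponential time.
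\end{proof}

\subsection{Word Languages}

Let $\varphi$ be a realizable word language, and write $a^{-1}\varphi=\{w\mid aw\in\varphi\}$. Suppose that $\B=(Q,\delta,Q_0,F)$ recognizes either $\varphi$ or its complement. For $X\subseteq Q$, let $\varphi_X$ be the language that $\B$ accepts from $X$ in the first case, and the complement of that language in the second. In both cases $\varphi_{Q_0}=\varphi$ and $a^{-1}\varphi_X=\varphi_{\delta(X,a)}$.

Say that $X$ \emph{permits} the output $y$ if $\varphi_{\delta(X,(y,x))}$ is realizable for every $x\in I$. Let $\M_\varphi$ be the subset automaton of $\B$, started in $Q_0$ and restricted to the transitions whose outputs are permitted.

\begin{lem}\label{lem:word}
$\M_\varphi$ is a monitor for $\Sp(\varphi)$, and $\varphi$ is a reactive safety property iff $\Lang(\M_\varphi)\subseteq\varphi$.
\end{lem}
\begin{proof}
A tree with root label $y$ lies in $\Sp(\varphi_X)$ iff its subtree at each $x\in I$ lies in $\Sp(\varphi_{\delta(X,(y,x))})$. For $a=(y,x)$, the residual $a^{-1}\Sp(\varphi_X)$ is therefore the nonempty set $\Sp(\varphi_{\delta(X,a)})$ if $X$ permits $y$, and is empty otherwise. The first claim follows by induction.

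Every reachable state $X$ has a realizable $\varphi_X$ and so permits some output. Hence every word in $\Lang(\M_\varphi)$ is a path of a tree in $\Sp(\M_\varphi)$, obtained by choosing permitted outputs away from the word. Thus $\Sp(\M_\varphi)\subseteq\Sp(\varphi)$ iff $\Lang(\M_\varphi)\subseteq\varphi$, and Lemma~\ref{lem:monitor} applies.
\end{proof}

\begin{theo}\label{thm:ltl}
Deciding whether an LTL formula $\psi$ defines a reactive safety property is 2EXPTIME-complete. If it does, a tight automaton can be constructed in doubly exponential time.
\end{theo}
\begin{proof}
Let $\varphi$ be the language of $\psi$, and let $\B$ be a B\"uchi automaton for $\neg\psi$ with $n=2^{O(|\psi|)}$ states. The trees in $\Sp(\varphi_X)$ are the witnesses for $\B$, started in $X$, and the one-state safety automaton that accepts everything. So $2^n$ applications of Corollary~\ref{cor:test} determine which $\varphi_X$ are realizable, and this gives $\M_\varphi$. The inclusion in Lemma~\ref{lem:word} holds iff the product of $\M_\varphi$ and $\B$ has no reachable cycle through $F$, and in that case $\M_\varphi$ is tight. The total time is doubly exponential.

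For the lower bound we follow~\cite{EF} and reduce from LTL realizability, which is 2EXPTIME-hard~\cite{PR,Rosner}. Let $g$ be a new output proposition. If $\psi$ is unrealizable, then $\psi\wedge\mathsf{F}g$ has an empty spread and is a reactive safety property. Otherwise, take a tree that realizes $\psi$ and never sets $g$. It violates $\psi\wedge\mathsf{F}g$, but none of its histories is bad, since we may set $g$ at all nodes beyond any given depth.
\end{proof}

\subsection{Other Input Formats}\label{sec:other}

We now recover Theorems~17 and~15 of~\cite{EF}. For the first we use one more fact, the determinacy of $\omega$-regular games~\cite{BL}: the language of a B\"uchi automaton is unrealizable iff the environment has a strategy for choosing inputs under which every resulting word is rejected. None of the results above depends on this fact.

\begin{theo}
Deciding whether the language of a nondeterministic B\"uchi word automaton $\B$ is a reactive safety property is EXPTIME-complete.
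\end{theo}
\begin{proof}
Let $\varphi=\Lang(\B)$. A strategy of the environment is a tree with directions $O$ whose labels are maps $e:O\to I$. Let $\B$ read the letter $(e,y)$ as $(y,e(y))$. The strategies that defeat $\varphi_X$ are then the witnesses for $\B$, started in $X$, and the safety automaton that accepts everything. So Corollary~\ref{cor:test} yields $\M_\varphi$ in exponential time. A word in $\Lang(\M_\varphi)\setminus\varphi$ is a witness for $\M_\varphi$ and $\B$ with labels $O\times I$ and a single direction. One more application of the corollary therefore decides the condition of Lemma~\ref{lem:word}.

The reduction in Theorem~\ref{thm:ltl} also applies to B\"uchi automata, at the cost of one bit that records whether $g$ has occurred. Their realizability problem is EXPTIME-hard by the usual encoding of an alternating polynomial-space machine~\cite{CKS}. The inputs spell out successive configurations and choose the universal moves, and the outputs choose the existential moves. A B\"uchi automaton of polynomial size accepts if an accepting configuration appears or if the inputs contain a mistake. It guesses the mistake, which lies in the format, in the initial configuration, or in a cell that disagrees with the chosen move and the three adjacent cells of the previous configuration. Its language is realizable iff the machine accepts.
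\end{proof}

For a deterministic parity tree automaton $\A$ with $n$ states and $c$ colors, the argument of~\cite{EF} is already direct. Pruning takes time $n^{O(c)}$, up to a polynomial factor in the input size~\cite{Jur}. Afterwards $\W(\A)$ reaches only singletons, and its spread consists of the trees on which $\A$ has a run. Every infinite path from $q_0$ in the pruned automaton is a branch of some run. By Theorem~\ref{thm:char}, reactive safety therefore holds iff no reachable cycle has an odd largest color, which can be checked in polynomial time.

\subsection{The Server Example}

We return to the formula $\psi$ of the introduction, and identify states of the monitor that have the same language $\varphi_X$. Initially the output $\{p\}$ is not permitted, because the input $s$ would leave a residual that implies both $\mathsf{F}d$ and $\mathsf{G}\neg d$. Each of the outputs $\emptyset$, $\{d\}$ and $\{p,d\}$ leaves the residual $\psi$ if $s$ is absent, and $\mathsf{G}(\neg p\wedge\neg d)$ if $s$ is present. Both residuals are realized by the server that never sets an output. The monitor thus has two states, and the second permits only $\emptyset$. Every word that it accepts satisfies $\psi$, so $\psi$ is a reactive safety property by Lemma~\ref{lem:word}.

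\section{Conclusion}

A monitor for a reactive property only has to know whether the current residual is empty, and for regular properties a subset construction keeps track of this. For parity tree automata and LTL formulas, the remaining algorithmic questions ask for a tree whose paths avoid a B\"uchi language. The ranks of any such tree show how to fold it into a small machine. Bounded counters therefore suffice, and B\"uchi determinization is needed neither in these two algorithms nor in their correctness proofs.

\end{document}
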